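\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\runin}[1]{\smallskip\noindent\textbf{#1}\hspace{0.5em}}

\begin{document}

\title{A Short Proof of Universality for Gaussian Rate-Distortion-Classification Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In task-oriented lossy compression, Nguyen et al.~\cite{Nguyen} found that one Gaussian encoder serves any set of distortion-classification targets for a Gaussian source with no rate penalty. We give a short, self-contained proof of this theorem. It rests on one elementary lemma: the mutual information carried about a standard normal variable is the largest expected log-slope of a monotone map of unit power. One choice of map bounds the distortion, and a second bounds the classification loss. The conditional mean decoder meets both bounds at once, and universality follows. The proof does not invoke the entropy power inequality or the known formula for the rate function, and it needs no smoothing of densities or case analysis of active constraints.
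\end{abstract}

\section{Introduction}
Classical rate-distortion theory judges a reconstruction by its distance from the source~\cite{Cover}. Later work added further criteria. Blau and Michaeli~\cite{Blau} constrained perceptual quality, while Liu et al.~\cite{Liu} and Zhang~\cite{ZhangRDC} considered classification accuracy. Wang et al.~\cite{Wang} measured classification loss by conditional entropy and computed the resulting rate-distortion-classification (RDC) function for binary and Gaussian sources.

With several criteria, one may ask whether each operating point needs its own encoder. Zhang et al.~\cite{Universal} posed this question for perception constraints. Nguyen et al.~\cite{Nguyen} took it up for classification, with extensions in~\cite{NguyenLong,NguyenBern}. Their main theorem~\cite[Thm.~3]{Nguyen} states that for a Gaussian source under mean squared error (MSE), a shared encoder needs only the rate of the hardest target.

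The argument in~\cite{Nguyen} reduces to Gaussian reconstructions by the entropy power inequality (EPI), works through four combinations of active constraints, and then builds a family of decoders. The difficulty lies in the reduction. It is the converse for the scalar Gaussian information bottleneck~\cite{Chechik,Zaidi}, which the theorem itself implies. A proof that quotes the EPI, or the formula of~\cite{Wang}, therefore leaves the hard step to its references.

The shortest proof of the EPI that we know is Rioul's transport argument~\cite{Rioul}, which avoids the integration along a Gaussian perturbation used in~\cite{Stam,Verdu}. To use it here, one smooths the densities so that the transport maps are diffeomorphisms, and proves Lieb's form of the EPI by a rotation. One then removes the smoothing with a continuity theorem for entropy, converts to Shannon's form, and averages over the reconstruction by a further convexity argument.

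In this paper, one variational lemma replaces that chain of steps. The lemma is an inequality valid for every monotone map, so it applies directly to arbitrary encoders, and it gives the distortion bound as well. A single decoder then completes the proof.

The closest earlier work is Rioul's. From~\cite{Rioul} we take the idea of combining monotone transport with concavity of the logarithm; it has a precedent in Barthe's proof of Young's inequality~\cite{Barthe}. Our classification step is a conditional, variational version of the reverse EPI argument in~\cite[Sec.~VI]{RioulITA}, where the chain-rule link to the EPI is credited to Nair. The lemma is the Barber--Agakov bound~\cite{Barber} for densities generated by monotone maps, and its optimizer is the conditional distribution transform~\cite{Rosenblatt} on a normal scale. The two Gaussian bounds are known, and our contribution is the shorter complete route to them and to universality.

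\section{Rate-Distortion-Classification Representations}
Let $X$ be a source and $S$ an unobserved label. An encoder $p_{Z|X}$ produces a representation $Z$, and a decoder $p_{\hat X|Z}$ produces a reconstruction $\hat X$. Thus $S\leftrightarrow X\leftrightarrow Z\leftrightarrow\hat X$ is a Markov chain. Logarithms are natural.

\runin{Distortion constraint.} For a level $D$, we require
\begin{equation}\label{eq:D}
\E[\|X-\hat X\|^2]\le D.
\end{equation}

\runin{Classification constraint.} For a level $C$, we require
\begin{equation}\label{eq:C}
H(S|\hat X)=H(S)-I(S;\hat X)\le C,
\end{equation}
where $H$ is the differential entropy $h$ if $S$ is continuous.

\runin{Information RDC function.} A reconstruction \emph{meets} $(D,C)$ if it satisfies \eqref{eq:D} and \eqref{eq:C}. A pair is \emph{feasible} if some reconstruction meets it.

\begin{definition}[\cite{Wang}]
For a feasible pair, $R(D,C)$ is the infimum of $I(X;\hat X)$ over all $p_{\hat X|X}$ that meet $(D,C)$.
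\end{definition}

\section{Gaussian Source}
Let $X\sim\mathcal N(\mu_X,\sigma_X^2)$ and $S\sim\mathcal N(\mu_S,\sigma_S^2)$ be jointly Gaussian, as in~\cite[App.~A]{Nguyen}, with covariance $\theta_1$ and correlation $\rho=\theta_1/(\sigma_X\sigma_S)\in[-1,1]$. For $0\le r<\infty$, put
\begin{align*}
D_r&=\sigma_X^2e^{-2r},\\
C_r&=h(S)+\tfrac12\log\left(1-\rho^2+\rho^2e^{-2r}\right).
\end{align*}
Both are continuous and non-increasing in $r$. In this section we show that no reconstruction of rate $r$ improves on either value.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. A \emph{test map} for a random variable $V$ is a measurable function $w(x,v)\in[-\infty,\infty]$ that is non-decreasing in $x$ and satisfies $\E[w(X,V)^2]\le1$. A prime denotes the derivative in $x$.

\begin{lemma}\label{lem}
Let $X\sim\mathcal N(0,1)$ and $I(X;V)<\infty$. Every test map $w$ for $V$ satisfies
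\begin{equation}\label{eq:var}
I(X;V)\ge\E[\log w'(X,V)].
\end{equation}
Equality holds for the test map $t(x,v)=\Phi^{-1}(F(x|v))$, where $F$ is the conditional distribution function of $X$ given $V$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

We apply the lemma to two maps. The first is the normalized reconstruction error. The second combines the optimal map for $\hat X$ with the noise in the label. These two terms are independent, so their powers add, and both are monotone in $X$, so their combination is again a test map.

\begin{theorem}\label{thm:conv}
For jointly Gaussian $(X,S)$, every reconstruction with $I(X;\hat X)=r<\infty$ satisfies
\[
\E[(X-\hat X)^2]\ge D_r,\qquad h(S|\hat X)\ge C_r.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

\section{Universal Representations}
We now fix the encoder and let only the decoder depend on the target.

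\subsection{Definitions}
The following notions are those of~\cite{Nguyen,Universal}. Let $\Omega(R)$ be the set of feasible pairs with $R(D,C)\le R$. Let $\Omega(p_{Z|X})$ be the set of pairs met by some decoder applied to $Z$.

\begin{definition}
For a non-empty set $\Theta$ of feasible pairs, the \emph{universal RDC function} and the \emph{rate penalty} are
\begin{align*}
R(\Theta)&=\inf\{I(X;Z):\Theta\subseteq\Omega(p_{Z|X})\},\\
A(\Theta)&=R(\Theta)-\sup_{(D,C)\in\Theta}R(D,C).
\end{align*}
If the supremum is infinite, $A(\Theta)=0$ means that $R(\Theta)$ is infinite too.
\end{definition}

\subsection{Main Results}
\begin{theorem}[{\cite[Thm.~3]{Nguyen}}]\label{thm:main}
Let $X$ and $S$ be jointly Gaussian scalars, and let $\Theta$ be any non-empty set of feasible pairs. Then $A(\Theta)=0$. Furthermore, if $Z$ is any representation jointly Gaussian with $X$ and $I(X;Z)=\sup_{(D,C)\in\Theta}R(D,C)$, then
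\begin{equation}\label{eq:main}
\Theta\subseteq\Omega(p_{Z|X})=\Omega(I(X;Z)).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The proof shows that, for finite $R$, the region $\Omega(R)$ is the quadrant $[D_R,\infty)\times[C_R,\infty)$, a shape implicit in the formula of~\cite{Wang}. Its corner is attained by $\E[X|Z]$, so the decoder can be shared as well as the encoder. In particular, the infimum defining $R(D,C)$ is a minimum.

\begin{remark}
The curve described in~\cite[App.~B]{Nguyen} as the lower boundary of $\Omega(R)$ consists of the corners $(D_r,C_r)$ with $r>R$. These points lie outside $\Omega(R)$. The statement of the theorem is unaffected, and our proof does not use that curve.
\end{remark}

\begin{remark}
Joint Gaussianity of $(X,S)$ cannot be weakened to Gaussian marginals. Take independent $X,G\sim\mathcal N(0,1)$ and the standard normal label $S=\Phi^{-1}(2\Phi(|X|)-1)$. For $r>0$, the reconstruction $\sqrt{1-e^{-2r}}\,S+e^{-r}G$ meets $(2,h(S)-r)$ at rate $r$. A representation $Z$ of rate $r$ that is jointly Gaussian with $X$ cannot do so, since $I(S;Z)=r-I(X;Z\mid |X|)<r$.
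\end{remark}

For general sources, the region of a fixed representation is still a quadrant after closure. This fact is not needed for Theorem~\ref{thm:main}. It reflects the familiar insensitivity of mutual information to how a variable is encoded~\cite{Amjad}.

\begin{theorem}\label{thm:gen}
Let $X\in\mathbb R^d$ have a finite second moment, and let $H(S)$ and $I(S;Z)$ be finite. Put $\tilde X=\E[X|Z]$ and $D_Z=\E[\|X-\tilde X\|^2]$. With reconstructions in $\mathbb R^d$,
\[
\mathrm{cl}\,\Omega(p_{Z|X})=[D_Z,\infty)\times[H(S|Z),\infty).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gen}.
\end{proof}

This recovers the inclusions of~\cite[Thm.~4]{Nguyen}, provided the infimum there is taken over decoders of $Z$ with $H(S|\hat X)\le C$. Indeed, the set $\{(D,C):D\ge D_Z+\inf W_2^2(p_{\tilde X},p_{\hat X})\}$, where $W_2$ is the Wasserstein distance, contains $\Omega(p_{Z|X})$ by orthogonality. It lies in the quadrant because the infimum is non-negative, and is infinite when $C<H(S|Z)$.

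\section{Conclusion}
For a scalar Gaussian source and label, distortion and classification do not compete at a fixed rate. Both lower bounds follow from one inequality for monotone maps, and the conditional mean of any Gaussian representation attains them together. The zero rate penalty is a direct consequence.

\appendix

\subsection{Proof of Lemma~\ref{lem}}\label{app:lem}
We use Lebesgue's theorem that a non-decreasing real function $g$ on $[\alpha,\beta]$ is differentiable almost everywhere, with $\int_\alpha^\beta g'\le g(\beta)-g(\alpha)$~\cite[Ch.~5]{Royden}.

Since $I(X;V)<\infty$, the source has a conditional density $f(x|v)$. Put $W=w(X,V)$ and
\[
q(x|v)=\frac{\partial}{\partial x}\Phi(w(x,v)),\quad\text{so that}\quad\int q(x|v)\,dx\le1.
\]
Because $W$ is finite and $X$ has a conditional density, $w(\cdot,V)$ is almost surely differentiable at $X$, and $q(X|V)=\varphi(W)\,w'(X,V)$. Hence
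\begin{align*}
\log w'(X,V)={}&\log\frac{f(X|V)}{\varphi(X)}+\frac{W^2-X^2}{2}\\
&+\log\frac{q(X|V)}{f(X|V)}.
\end{align*}
The first term has mean $I(X;V)$. The second has mean at most $0$. By $\log y\le y-1$, the third has mean at most $\E[\int q(x|V)\,dx]-1\le0$, possibly $-\infty$. This proves \eqref{eq:var}.

For $w=t$, we have $q=f$ almost everywhere. Also $W\sim\mathcal N(0,1)$, since $F(X|V)$ is uniform on $(0,1)$. So $t$ is a test map, and the last two terms have mean $0$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
Invertible affine changes of $X$ and $S$ preserve mutual information, rescale all distortions by one factor, and shift all entropies of $S$ by one constant. Here and in Appendix~\ref{app:main}, we may therefore assume
\[
X\sim\mathcal N(0,1),\qquad S=\rho X+\tau N,
\]
where $\rho\ge0$ and $\tau=\sqrt{1-\rho^2}$. By the Markov chain, $N\sim\mathcal N(0,1)$ is independent of $(X,Z,\hat X)$.

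\runin{Distortion constraint.} If $\E[(X-\hat X)^2]\le D$ with $0<D<\infty$, then $(x-\hat x)/\sqrt D$ is a test map for $\hat X$. Lemma~\ref{lem} gives $r\ge-\frac12\log D$, that is, $D\ge D_r$.

\runin{Classification constraint.} Put $m=\sqrt{\tau^2+\rho^2e^{-2r}}$. We must show that $I(S;\hat X)\le-\log m$. If $\tau=0$, both sides equal $r$, so assume $\tau>0$. Since $I(X,S;\hat X)=r$, the chain rule gives
\begin{align}
I(X;S,\hat X)&=I(X;S)+I(X;\hat X|S)\notag\\
&=-\log\tau+r-I(S;\hat X)<\infty.\label{eq:chain}
\end{align}

Let $t$ be the optimal test map for $\hat X$, so that $\E[\log t'(X,\hat X)]=r$. Set $a=\tau/m$ and $b=\rho e^{-r}/m$, which satisfy $a^2+b^2=1$, and define
\[
w(x,s,\hat x)=a\,t(x,\hat x)+b\,\frac{\rho x-s}{\tau}.
\]
This map is non-decreasing in $x$. Its value at $(X,S,\hat X)$ is $a\,t(X,\hat X)-bN$, which has second moment $1$ by independence. So $w$ is a test map for $(S,\hat X)$, with slope
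\[
w'=a\,t'+\frac{b\rho}{\tau}=\frac m\tau\left(a^2t'+b^2e^r\right).
\]
Lemma~\ref{lem} and concavity of the logarithm give
\begin{align*}
I(X;S,\hat X)&\ge\log\frac m\tau+a^2\,\E[\log t'(X,\hat X)]+b^2r\\
&=\log m-\log\tau+r.
\end{align*}
Comparing with \eqref{eq:chain}, we obtain $I(S;\hat X)\le-\log m$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $R=\sup_{(D,C)\in\Theta}R(D,C)$. By data processing, every encoder satisfies
\begin{equation}\label{eq:dpi}
\Omega(p_{Z|X})\subseteq\Omega(I(X;Z)),
\end{equation}
and hence $R(\Theta)\ge R$.

Suppose $R<\infty$, and let $Z$ be jointly Gaussian with $X$, with $I(X;Z)=R$. One such representation is $\sqrt{1-e^{-2R}}\,X+e^{-R}G$, with an independent $G\sim\mathcal N(0,1)$. Decode by $\tilde X=\E[X|Z]$. The error $X-\tilde X$ is centered, Gaussian and independent of $Z$. Since $R=h(X)-h(X-\tilde X)$, its variance is $e^{-2R}=D_R$. Likewise,
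\[
S-\rho\tilde X=\rho(X-\tilde X)+\tau N
\]
is Gaussian and independent of $\tilde X$, with variance $\rho^2e^{-2R}+\tau^2$. Thus $h(S|\tilde X)=C_R$.

With $Q=[D_R,\infty)\times[C_R,\infty)$, we now have
\[
Q\subseteq\Omega(p_{Z|X})\subseteq\Omega(R)\subseteq Q.
\]
The first inclusion holds because $\tilde X$ meets $(D_R,C_R)$. The second is \eqref{eq:dpi}. The third follows from Theorem~\ref{thm:conv}, since $D_r$ and $C_r$ are continuous and non-increasing. As $\Theta\subseteq\Omega(R)$ by the choice of $R$, this proves \eqref{eq:main}. It also gives $R(\Theta)\le I(X;Z)=R$, so $A(\Theta)=0$.

If $R=\infty$, then $R(\Theta)=\infty$ as well. A jointly Gaussian $Z$ with $I(X;Z)=\infty$ determines $X$, so its decoders meet every feasible pair, and \eqref{eq:main} holds again.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gen}}\label{app:gen}
By orthogonality and data processing, every decoder satisfies
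\[
\E[\|X-\hat X\|^2]=D_Z+\E[\|\tilde X-\hat X\|^2]
\]
and $H(S|\hat X)\ge H(S|Z)$. So the region lies in the quadrant.

Conversely, fix $\epsilon>0$. Mutual information is the supremum of its values over finite quantizations~\cite[Sec.~8.5]{Cover}. Hence some function $K$ of $Z$, with values in a finite set $\{0,\dots,n-1\}$, has $H(S|K)\le H(S|Z)+\epsilon$. Define
\[
\hat X_i=\epsilon\left(\lfloor\tilde X_i/\epsilon\rfloor+K/n\right),\qquad i=1,\dots,d.
\]
Then $|\hat X_i-\tilde X_i|\le\epsilon$, and the fractional part of $\hat X_1/\epsilon$ determines $K$. So $\hat X$ meets $(D_Z+d\epsilon^2,\,H(S|Z)+\epsilon)$. Letting $\epsilon\to0$ completes the proof.\hfill$\square$

\end{document}
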